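\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathrm E}
\newcommand{\Err}{\mathcal E}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\sre}{\mathrm{SR}_\varepsilon}
\newcommand{\ssre}{\text{signed-}\mathrm{SR}_\varepsilon}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bw}{\mathbf w}
\newcommand{\bv}{\mathbf v}
\newcommand{\bg}{\mathbf g}
\newcommand{\bh}{\mathbf h}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\one}{\mathbf 1}

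\title{On the optimality and uniqueness of unbiased stochastic rounding
for the gradient descent method in low precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rounding errors that are biased in a descent direction have been proposed
as a way to remove the stagnation of gradient descent in low precision and
to accelerate it. We determine the worst-case effect of every rounding
mode. For smooth convex problems and a stepsize proportional to $1/L$, the
normalized worst-case error of the best of $k$ iterates is
$\Theta(1/k+\beta u+u^2)$, where $u$ is the unit roundoff and $\beta$ is the
largest bias of the mode in units of the floating-point spacing. The formula
rests on two lower bounds. First, no way of choosing between floor and
ceiling improves the rate $1/k$, even with full knowledge of the objective.
Second, every biased mode stagnates at an error of order $u$, as round to
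nearest does, although the gradients are exact. Unbiased stochastic rounding
is therefore optimal up to constants for every $k$, and it is the only mode
that attains the order $u^2$. We also give an explicit quadratic on which
descent-biased rounding stagnates for exponentially many steps, and we
determine how many random bits gradient descent needs.
\end{abstract}

\section{Introduction}

Short floating-point formats save memory and time, but they make iterative
methods sensitive to the choice of rounding. With round to nearest (RN), an
update below half a spacing is lost, and the gradient descent method (GD)
may stop far from a minimizer. Unbiased stochastic rounding (SR) retains
such updates on average. Gupta et al.~\cite{gupta} demonstrated its value for
training neural networks; see \cite{chm,survey} for its error analysis and
its use in hardware.

Our starting point is the work of Xia, Massei, Hochstenbach, and
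Koren~\cite{xia}, who suggested that one can do better than SR by giving up
unbiasedness. Their scheme $\ssre$ raises the probability of rounding in the
descent direction by $\varepsilon$. In their experiments it outperforms SR
and even single precision. Their rate bounds concern the regime in which all
updates exceed half a spacing. For smaller updates they prove monotonicity
in expectation as long as the gradient is large enough. A fixed-point
analysis under the Polyak--\L ojasiewicz inequality followed
in~\cite{xiapl}. Two questions remain. Can a well-chosen rounding bias
improve the convergence rate of GD? And which rounding schemes really
prevent stagnation?

Other studies also treat particular schemes. Upper bounds for SR on a grid
are given in \cite{li,lidesa}. Kim and Park~\cite{kimpark} recently proved
lower bounds for SR on quadratics, at the level of the squared spacing. The
bias caused by using few random bits is analyzed in \cite{limited,fewbits}.
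Biased updates are known to misdirect methods with noisy
gradients~\cite{karimireddy,wu}. For stepsizes, the analogue of the first
question is settled: a suitable schedule alone improves the
rate~\cite{silver}, and the best exponent is known~\cite{sharp}. We know of
no corresponding result over all rounding schemes.

In this paper we answer both questions for smooth convex problems. Let
$\Err_k$ be the normalized worst-case error of the best of the first $k$
iterates, and let $\beta$ be the largest bias of the rounding mode. We prove
that
\[
\Err_k=\Theta\big(1/k+\beta u+u^2\big),
\]
with constants that depend only on the product of the stepsize and the
Lipschitz constant of the gradient (Theorem~\ref{thm:main}). The upper bound
follows from a standard argument. Our contributions are the lower bounds and
their consequences.
\begin{enumerate}
\item \emph{Rounding cannot accelerate GD.} For each $k$ there is one function
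on which every sequence of choices between floor and ceiling leaves an error
of order $1/k$.
\item \emph{Every bias causes stagnation.} A bias at a single value of the
update suffices, whatever its direction. No continuity, monotonicity, or
symmetry of the rounding probabilities is assumed. This characterizes SR
among all rounding modes.
\item \emph{The effect occurs for schemes in use.} We give explicit constants
for $\ssre$ and for all schemes with $r$ random bits.
\end{enumerate}
Table~\ref{tab:results} lists the results. They are worst-case statements and
are compatible with the gains observed on particular problems in~\cite{xia}.

\begin{table}[ht]
\centering\footnotesize
\caption{Overview of the results; $\kappa$ is the condition number.}
\label{tab:results}
\begin{tabular}{lll}\hline
Result & Rounding & Reference\\\hline
Error $\Theta(1/k+\beta u+u^2)$ & Every mode & Theorem~\ref{thm:main}\\
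Error $\Omega(1/k)$ & Every choice of floor or ceiling & Theorem~\ref{thm:speed}\\
Stagnation at forward error $\Omega(\beta\kappa u)$ & Biased schemes & Theorem~\ref{thm:stag}\\
Stagnation on a quadratic & $\ssre$ & Proposition~\ref{prop:quad}\\
Error $\Omega(2^{-r}u)$ & Every scheme with $r$ random bits & Corollary~\ref{cor:explicit}\\\hline
\end{tabular}
\end{table}

Section~\ref{sec:round} defines the classes of rounding rules.
Section~\ref{sec:gd} describes the iteration and the mechanism behind
stagnation. The main results are proved in Section~\ref{sec:conv} and applied
to specific schemes in Section~\ref{sec:cases}. Section~\ref{sec:concl}
concludes.

\section{Number representation system and rounding schemes}\label{sec:round}

\subsection{Floating-point representation}
Let $\F$ be the set of binary floating-point numbers with $s\ge3$ significand
bits, and let $u=2^{-s}$. We take the exponent range to be unbounded. This
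matters only for the upper bounds, since the iterates in our lower bounds
have entries of modulus between $1$ and $2$. The spacing of $\F$ in $[1,2]$
is $h:=2u$.

We write $\lfloor z\rfloor$ and $\lceil z\rceil$ for the nearest elements of
$\F$ below and above $z$; both equal $z$ if $z\in\F$. We have
$\lceil z\rceil-\lfloor z\rfloor\le2u|z|$. The relative position of
$z\notin\F$ is
\[
q(z):=\frac{z-\lfloor z\rfloor}{\lceil z\rceil-\lfloor z\rfloor}\in(0,1).
\]

\subsection{Stochastic rounding and its bias}
Suppose that a stored number $x\in\F$ is to be replaced by $z\in\R$.

\begin{definition}
A \emph{rounding scheme} is a function $P(x,z)\in[0,1]$. It returns
$\fl(z)=\lceil z\rceil$ with probability $P(x,z)$ and
$\fl(z)=\lfloor z\rfloor$ otherwise, using independent randomness in each
call. Its \emph{bias} is
\[
\beta:=\sup_{x\in\F,\ z\notin\F}|P(x,z)-q(z)|.
\]
A scheme is a \emph{rounding mode} if $P$ depends only on $q(z)$, the signs
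of $z$ and $z-x$, and the last significand bit of $\lfloor z\rfloor$.
\end{definition}

A mode can be used in every precision. The only scheme with $\beta=0$ is SR.
RN, the directed roundings, and round to odd are modes. So are the two schemes
of~\cite{xia}. For $0<\varepsilon<1$, their probabilities are
\[
q(z)+\varepsilon\,\sign(z)\quad(\sre),\qquad
q(z)+\varepsilon\,\sign(z-x)\quad(\ssre),
\]
clipped to $[0,1]$. Both have $\beta=\varepsilon$.

\begin{lemma}\label{lem:moments}
Let $h_z=\lceil z\rceil-\lfloor z\rfloor$. For a scheme with bias $\beta$,
\[
|\E[\fl(z)-z]|\le\beta h_z,\qquad
\E[(\fl(z)-z)^2]\le h_z|z-x|+\beta h_z^2.
\]
\end{lemma}
\begin{proof}
We may assume $z\notin\F$. The two moments equal $(P-q)h_z$ and
$(q(1-q)+(P-q)(1-2q))h_z^2$. Moreover, $q(1-q)h_z$ is at most the distance
from $z$ to $\F$, which is at most $|z-x|$.
\end{proof}

\section{Gradient descent in floating-point arithmetic}\label{sec:gd}

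\subsection{Source of rounding errors}
Let $\nabla f$ be $L$-Lipschitz in the Euclidean norm $\|\cdot\|$. For a
stepsize $t$ with $\theta:=tL\in(0,1]$, we study
\begin{equation}\label{eq:gd}
\bx^{(j+1)}=\fl\big(\bx^{(j)}-t\,\nabla f(\bx^{(j)})\big),\qquad
\bx^{(0)}\in\F^n,
\end{equation}
where the scheme acts on each coordinate. In~\cite{xia} there are three
errors, coming from the gradient, the multiplication by $t$, and the
subtraction. We keep only the last one, for which $\ssre$ was designed. Our
lower bounds are thus not caused by inaccurate gradients.

On $[1,2]^n$ we use \emph{grid coordinates} $\bx=\one+h\bw$, in which the
floating-point numbers are the \emph{sites} $0,1,\dots,1/h$. If
\begin{equation}\label{eq:scale}
f(\bx)=\frac{h^2}{t}\,F\Big(\frac{\bx-\one}{h}\Big),
\end{equation}
then \eqref{eq:gd} rounds $\bw-\nabla F(\bw)$ to integers, and $\nabla f$ is
$L$-Lipschitz exactly when $\nabla F$ is $\theta$-Lipschitz. We call
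$-\partial_iF(\bw)$ the \emph{force} on coordinate $i$. Under a force in
$[-1,1]$, a coordinate either stays or moves one site in the direction of
the force.

Let \emph{edge} $y$ join the sites $y$ and $y+1$. For $d\in[-1,1]$, let
$p_y(d)$ be the mean displacement under the force $d$ of a coordinate located
at $y$ if $d\ge0$, and at $y+1$ if $d<0$. Then $|p_y(d)|$ is the probability
of crossing the edge. For $0<|d|<1$, the difference $p_y(d)-d$ is the
corresponding value of $P-q$. Since representable results are exact,
\begin{equation}\label{eq:exact}
p_y(0)=0,\qquad p_y(\pm1)=\pm1.
\end{equation}

\subsection{Stagnation of a moving iterate}
With RN, stagnation means that the iterate stops although the gradient is
nonzero. With stochastic rounding, the \emph{distribution} of the iterate may
stop although the \emph{mean} gradient is nonzero. The next definition
measures this effect.

\begin{definition}
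A \emph{trap} with parameters $(m,\ell,\alpha)$ consists of
\begin{itemize}
\item a quadratic $\phi:\R^m\to\R$ with Hessian eigenvalues in
$[\alpha,\theta]$, where $\alpha>0$;
\item a box $\Omega\subset\{0,\dots,1/h\}^m$ with sides of length at most
$\ell$, on which the forces $-\partial_i\phi$ lie in $[-1,1]$ and never point
out of $\Omega$;
\item a stationary distribution $\pi$ of the resulting Markov chain on
$\Omega$.
\end{itemize}
Its \emph{drag} is $\gamma:=\|\E_\pi[\nabla\phi]\|$.
\end{definition}

For SR the mean displacement equals the force, so every trap has zero drag.

The simplest example is a \emph{two-point trap}. Take $a,b>0$ with
$\theta/2\le a+b\le\theta$, and set $\Omega=\{y,y+1\}$ and
$\phi(w)=\frac12(a+b)(w-y)^2-a(w-y)$. The parameters are $(1,1,\theta/2)$,
and the forces at the two sites are $a$ and $-b$. Put $p_+=p_y(a)$ and
$p_-=-p_y(-b)$. If $p_+=0$, the point mass at $y$ is stationary and has drag
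$a$. If $p_-=0$, the point mass at $y+1$ has drag $b$. Whenever $p_++p_->0$,
the stationary distribution is proportional to $(p_-,p_+)$, and
\begin{equation}\label{eq:two}
\gamma=\frac{|p_+b-p_-a|}{p_++p_-}.
\end{equation}

\section{Convergence analysis of GD for convex problems}\label{sec:conv}

\begin{assumption}\label{ass}
The function $f:\R^n\to\R$ is convex, has a minimizer $\bx^*$, and has an
$L$-Lipschitz gradient.
\end{assumption}

For a given scheme, precision, and value of $\theta$, define
\[
\Err_k:=\sup\ \min_{0\le j\le k}\frac{\E[f(\bx^{(j)})]-f(\bx^*)}{LR^2}.
\]
The supremum is over all $n$, all $f$ and $\bx^*$ as in Assumption~\ref{ass},
all $\bx^{(0)}\in\F^n$, and all $R>0$ with
$\|\bx^{(0)}\|,\|\bx^*\|\le R$. We bound both norms, and not just the initial
distance, because the spacing of $\F$ is not translation invariant.

\begin{theorem}\label{thm:main}
For each $\theta\in(0,1]$ there are $c,C>0$ such that, for every rounding
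mode, every precision $s\ge3$, and every $k\ge1$,
\[
c\,\Big(\frac1k+\beta u+u^2\Big)\le\Err_k\le
C\,\Big(\frac1k+\beta u+u^2\Big).
\]
In particular, for a fixed mode and $u\to0$, the attainable accuracy
$\inf_k\Err_k$ is $\Theta(u^2)$ if the mode is SR, and $\Theta(u)$ otherwise.
\end{theorem}

The proof is completed at the end of this section. We begin with the upper
bound, which uses the usual recursion for the distance to the minimizer;
cf.~\cite{li,lidesa} for SR on a fixed grid.

\begin{proposition}\label{prop:upper}
Consider a scheme with bias $\beta$.

(i) We have $\Err_k\le\frac5\theta\big(\frac1k+7\beta u\big)+20u^2$.

(ii) Let $f$ satisfy Assumption~\ref{ass} and be $L/\kappa$-strongly convex.
If $\Gamma:=32u^2(\kappa+5\beta^2\kappa^2/\theta^2)\le\frac12$, then
\[
\E\|\bx^{(k)}-\bx^*\|^2\le
\Big(1-\frac\theta{8\kappa}\Big)^k\|\bx^{(0)}-\bx^*\|^2+2\Gamma\|\bx^*\|^2.
\]
\end{proposition}
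\begin{proof}
Condition on the current iterate $\bx$. Write $\bg=\nabla f(\bx)$,
$\bz=\bx-t\bg$, $r=\|\bx-\bx^*\|$, $\Delta=f(\bx)-f(\bx^*)$, and
$V=\|\bx^*\|^2+r^2$. By \cite[Thm.~2.1.5]{nesterov},
\[
\|\bg\|^2\le2L\Delta,\qquad \bg^T(\bx-\bx^*)\ge\Delta+\|\bg\|^2/(2L).
\]
Hence $\|\bz-\bx^*\|^2\le r^2-2t\Delta$. The vector $\bh$ of spacings at
$\bz$ therefore satisfies $\|\bh\|\le2u(\|\bx^*\|+r)$ and
$\|\bh\|^2\le8u^2V$. Let $r_+$ be the next distance. Lemma~\ref{lem:moments}
and $t\|\bh\|\|\bg\|\le t\Delta+\frac\theta2\|\bh\|^2$ give
\begin{equation}\label{eq:rec}
\E[r_+^2]\le r^2-t\Delta+2\beta\|\bh\|r+(\tfrac\theta2+\beta)\|\bh\|^2.
\end{equation}

\textbf{Part (i).} We have $2\|\bh\|r\le6uV$ and $\|\bh\|^2\le uV$. Thus
$\E[V_+]\le(1+\omega)V-t\Delta$ with $\omega=7\beta u+4\theta u^2$.
Telescoping yields
\[
t\sum_{j=0}^{k-1}(1+\omega)^{-j-1}\,\E[\Delta_j]\le V_0\le5R^2.
\]
The weights sum to $(1-(1+\omega)^{-k})/\omega\ge k/(1+k\omega)$, which
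proves the claim.

\textbf{Part (ii).} In \eqref{eq:rec}, use $t\Delta\ge\theta r^2/(2\kappa)$
together with
\[
2\beta\|\bh\|r\le\frac{\theta r^2}{4\kappa}
+\frac{4\beta^2\kappa}\theta\|\bh\|^2,\qquad
\beta\le\frac\theta2+\frac{\beta^2\kappa}\theta.
\]
This gives
$\E[r_+^2]\le(1-\frac\theta{4\kappa})r^2+\frac{\theta\Gamma}{4\kappa}V
\le(1-\frac\theta{8\kappa})r^2+\frac{\theta\Gamma}{4\kappa}\|\bx^*\|^2$,
and the claim follows by induction.
\end{proof}

Both lower bounds use the Huber function $H_\rho$. It equals
$\frac12\|\bv\|^2$ for $\|\bv\|\le\rho$ and $\rho\|\bv\|-\frac12\rho^2$
otherwise. It is convex, and its gradient is $1$-Lipschitz with norm at most
$\rho$.

\subsection{On general rounding: no acceleration}
Here we allow much more than rounding schemes. A \emph{rounded GD path} is any
sequence in $\F^n$ such that
\[
x_i^{(j+1)}\in\{\lfloor z_i^{(j)}\rfloor,\lceil z_i^{(j)}\rceil\},\qquad
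z_i^{(j)}=x_i^{(j)}-t_{j,i}\,\partial_if(\bx^{(j)}),\qquad
0\le t_{j,i}\le2/L.
\]
The choices may depend on the history, on the other coordinates, and on $f$
itself. This covers every schedule for $\varepsilon$. The variable stepsizes
also absorb small componentwise relative errors in $t\nabla f$.

\begin{theorem}\label{thm:speed}
For every $k\ge1$ there are $n\le\lceil8u(k+1)\rceil$, a function $f$
satisfying Assumption~\ref{ass} with $\bx^*=3\cdot\one$, and
$\bx^{(0)}\in(\F\cap[1,2])^n$, such that every rounded GD path from
$\bx^{(0)}$ satisfies
\[
f(\bx^{(j)})-f(\bx^*)\ge\frac{L\|\bx^*\|^2}{10^4\,k},\qquad j=0,\dots,k.
\]
(In expressions for $n$, the ceiling is the usual integer one.)
\end{theorem}

The Huber function is the worst case for exact GD~\cite{drori}. It suffices
here only for $k=O(1/u)$, because rounding can cross a gentle slope at one
site per step. For larger $k$ we arrange that only two partial derivatives
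are nonzero at every reachable point. The iterate can then advance only by
passing a single defect around a ring of coordinates, like a kink in a
Frenkel--Kontorova chain~\cite{fk}. We obtain the function by smoothing a
maximum of affine functions, a device familiar from oracle lower
bounds~\cite{guzman}.

\begin{proof}
Let $Q=1/(4h)=2^{s-3}$.

Suppose first that $k<2Q$. Take $n=1$, $x^{(0)}=1$, and $f(x)=LH_\rho(x-3)$
with $\rho=1/(4k)$. Within $[1,2]$, each step is nonnegative and at most
$1/(2k)+h<1/k$. The path therefore remains in $[1,2]$ for $k$ steps. On this
interval $f\ge L\rho(1-\rho/2)\ge7L/(32k)$, which is enough.

Now let $k\ge2Q$, and let $n$ be the least integer with $nQ\ge k+1$. Then
$n\ge3$ and $nQ\le k+Q\le3k/2$.

\textbf{Step 1: the states.} Index the unit vectors $\be_j$ modulo $n$. For
$j\in\mathbb Z$ define
\[
\ba_0=\mathbf0,\qquad \ba_j=\ba_{j-1}+\be_j,\qquad
\bb_j=\ba_{j-1}+\be_{j+1}=\ba_{j-1}+\ba_{j+1}-\ba_j .
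\]
We start at $\ba_{2Qn}=2Q\one$ in grid coordinates, and we call $\ba_j$ and
$\bb_j$ \emph{relevant} if $|j-2Qn|\le k$. Both vectors lie componentwise
between $\ba_{j-1}$ and $\ba_{j+1}$. So the entries of a relevant state lie in
$[Q,3Q]$. They differ from one another by at most $2$.

Since $\ba_{i+n}=\ba_i+\one$, the affine function
\[
\chi_i(\bw)=(\be_i-\be_{i+1})^T(\bw-\ba_i)+1
\]
depends only on $i$ modulo $n$. We have $\chi_i(\ba_j)=1$ if $i\equiv j$, and
$\chi_i(\ba_j)=0$ otherwise. Consequently, $\chi_i(\bb_j)$ equals $-1$ if
$i\equiv j$, equals $1$ if $i\equiv j\pm1$, and vanishes otherwise.

\textbf{Step 2: the function.} Set
\[
\psi(\bw)=\max\Big\{\tfrac34-Q,\ \max_{1\le i\le n}
\big(|\chi_i(\bw)-\tfrac14|-\tfrac18w_i\big)\Big\}.
\]
This is a maximum of $2n+1$ affine pieces, whose slopes have squared norm less
than $5/2$. Its minimum $\frac34-Q$ is attained at $\ba_{8Qn}=8Q\one$, which
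corresponds to $\bx^*=3\cdot\one$.

At a relevant state $\ba_j$ or $\bb_j$, the number $|\chi_j-\frac14|$ is at
least $\frac34$, and it exceeds $|\chi_i-\frac14|$ by at least $\frac12$ for
$i\not\equiv j$. The terms $w_i/8$ differ by at most $\frac14$. Also,
\begin{equation}\label{eq:gap}
\psi-\min\psi\ge(\tfrac34-\tfrac38Q)-(\tfrac34-Q)=\tfrac58Q.
\end{equation}
Hence one piece exceeds all the others by at least $\frac14$. Its slope is
\begin{equation}\label{eq:slopes}
\bg=\tfrac78\be_j-\be_{j+1}\ \text{ at }\ba_j,\qquad
\bg=-\tfrac98\be_j+\be_{j+1}\ \text{ at }\bb_j.
\end{equation}

Let $\Psi(\bw)=\min_{\bv}\{\psi(\bv)+10\|\bv-\bw\|^2\}$. This Moreau envelope
is convex and has the same minimizers and minimum as $\psi$. Its gradient is
$20$-Lipschitz and equals $20(\bw-\bv)$, where $\bv$ attains the
minimum~\cite[Sec.~6.7]{beck}.

Let $\bw$ be relevant and put $\bv=\bw-\bg/20$. In passing from $\bw$ to
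$\bv$, the lead of the largest piece over a piece with slope $\bg'$ decreases
by $(\bg-\bg')^T\bg/20<\frac14$. So $\bg\in\partial\psi(\bv)$, and $\bv$
attains the minimum. It follows that
\begin{equation}\label{eq:env}
\nabla\Psi(\bw)=\bg,\qquad
\Psi(\bw)=\psi(\bw)-\tfrac1{40}\|\bg\|^2\ge\psi(\bw)-\tfrac1{16}.
\end{equation}
The function $f(\bx)=\frac{Lh^2}{20}\Psi((\bx-\one)/h)$ satisfies
Assumption~\ref{ass}.

\textbf{Step 3: the paths.} At a relevant state, every unrounded update has
modulus at most $\frac2{20}\cdot\frac98h<h$. By \eqref{eq:slopes}, at $\ba_j$
coordinate $j$ may go down one site, coordinate $j+1$ may go up one site, and
no other coordinate moves. At $\bb_j$ the two directions are reversed. In both
cases the next state belongs to
\[
\{\ba_{j-1},\ \ba_j,\ \bb_j,\ \ba_{j+1}\}.
\]
The index changes by at most one per step, so all states up to time $k$ are
relevant. By \eqref{eq:gap} and \eqref{eq:env}, they satisfy
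\[
f-f(\bx^*)\ge\frac{Lh^2}{20}\cdot\frac Q2=\frac L{640\,Q}
=\frac{L\|\bx^*\|^2}{5760\,nQ}\ge\frac{L\|\bx^*\|^2}{8640\,k}.\qedhere
\]
\end{proof}

The minimizer in Theorem~\ref{thm:speed} is representable, so the bound is a
limit on speed and not on resolution. It leaves room for a bias to compensate
for a stepsize far below $1/L$, as in the first quadratic experiment
of~\cite{xia}. It excludes any worst-case gain of more than a constant factor
over exact GD with $t=1/L$.

\subsection{On biased rounding: stagnation}
We argue in two stages. A trap with positive drag yields a convex problem on
which GD stagnates, and every bias yields a trap with positive drag.

We use Hoeffding's bounds~\cite{hoeffding}. If $\zeta$ is the mean of $N$
independent centered variables, each confined to an interval of length
$\ell$, then
\begin{equation}\label{eq:hoeff}
\E[e^{\tau\zeta}]\le e^{\tau^2\ell^2/(8N)}\quad(\tau\in\R),\qquad
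\Pr(|\zeta|>r)\le2e^{-2Nr^2/\ell^2}.
\end{equation}

\begin{proposition}\label{prop:transfer}
Let a scheme have a trap with parameters $(m,\ell,\alpha)$ and drag
$\gamma>0$. Let $\kappa\ge\theta/\alpha$, $N,k\ge1$, and $n=mN$. There are an
$L/\kappa$-strongly convex $f$ satisfying Assumption~\ref{ass} and a point
$\bx^{(0)}\in\F^n$ such that
\[
\bx^{(j)}\in[1,2]^n\quad\text{and}\quad
\|\bx^{(j)}-\bx^*\|\ge\kappa u\gamma\sqrt N/\theta,\qquad j=0,\dots,k,
\]
with probability at least
$1-2m(k+1)\exp(-N\gamma^2/(8m\ell^2\theta^2))$. If $u\gamma\le\alpha$, then
\begin{equation}\label{eq:dragbound}
\Err_k\ge\frac{u\gamma}{41\,m\theta}\qquad\text{for all }k.
\end{equation}
\end{proposition}
\begin{proof}
We run $N$ copies of the trap. Their average hardly moves, so we can change
the objective where the average does not go, and thereby place the minimizer
far away.

\textbf{Step 1: the function.} Let $A=\nabla^2\phi$, let $\bv_0$ be the mean
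of $\pi$, and let $\bg=\nabla\phi(\bv_0)$. As $\nabla\phi$ is affine,
$\|\bg\|=\gamma$. Put $\mu=\theta/\kappa\le\alpha$, $r=\gamma/(4\theta)$, and
$S=(A-\mu I)^{1/2}$. Define
\[
\Phi(\bv)=\phi(\bv_0)+\bg^T(\bv-\bv_0)+\tfrac\mu2\|\bv-\bv_0\|^2
+H_{r\sqrt\theta}\big(S(\bv-\bv_0)\big).
\]
This function is $\mu$-strongly convex with a $\theta$-Lipschitz gradient. On
the ball $\|\bv-\bv_0\|\le r$, its values and gradients agree with those of
$\phi$. The gradient of its last term has norm at most $\theta r=\gamma/4$.
Its minimizer $\bv^*$ therefore satisfies
\begin{equation}\label{eq:far}
\frac{3\gamma}{4\mu}\le\|\bv^*-\bv_0\|\le\frac{5\gamma}{4\mu}.
\end{equation}
For $\bw=(\bw_1,\dots,\bw_N)\in(\R^m)^N$ with average $\bar\bw$, set
\[
F(\bw)=\frac12\sum_{i=1}^N(\bw_i-\bar\bw)^TA(\bw_i-\bar\bw)+N\Phi(\bar\bw)
=\sum_{i=1}^N\phi(\bw_i)+N(\Phi-\phi)(\bar\bw).
\]
The map $\bw\mapsto((\bw_i-\bar\bw)_i,\sqrt N\bar\bw)$ is a linear isometry.
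By the first expression, $F$ is $\mu$-strongly convex with a
$\theta$-Lipschitz gradient, and its minimizer is $(\bv^*,\dots,\bv^*)$.
Define $f$ by \eqref{eq:scale}.

\textbf{Step 2: the iterates.} Consider $N$ independent copies of the trap,
each started from $\pi$. At every time they are independent samples from
$\pi$. Apply \eqref{eq:hoeff} with radius $r/\sqrt m$ to each of the $m$
coordinates and each of the $k+1$ times. With the stated probability,
$\|\bar\bw-\bv_0\|\le r$ at all these times. By averaging, the same bound
holds for some deterministic initial state in $\Omega^N$. We take this state
as $\bx^{(0)}$.

By the second expression for $F$, GD on $f$ has the same transitions as the
independent copies as long as $\|\bar\bw-\bv_0\|\le r$. So the probability
bound also holds for GD on $f$. On this event, \eqref{eq:far} and
$r\le\gamma/(4\mu)$ give
\[
\|\bx^{(j)}-\bx^*\|\ge h\sqrt N\,\|\bar\bw-\bv^*\|
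\ge h\sqrt N\,\frac\gamma{2\mu}=\kappa u\gamma\sqrt N/\theta.
\]

\textbf{Step 3: the objective value.} If $u\gamma\le\alpha$, we may take
$\kappa=\theta/(u\gamma)$. The distance above is then at least $\sqrt N$, and
strong convexity gives $f(\bx^{(j)})-f(\bx^*)\ge Lu\gamma N/(2\theta)$. By
\eqref{eq:far}, $\|\bx^*\|\le2\sqrt n+\frac52\sqrt N$, so
$R=\frac92\sqrt n$ is admissible. Letting $N\to\infty$ proves
\eqref{eq:dragbound}.
\end{proof}

Two-point traps do not detect every bias. They only test forces smaller than
$\theta$, and \eqref{eq:two} vanishes whenever $p_y$ is linear on that range,
whatever its slope. The next lemma uses the fluctuations of auxiliary
coordinates to produce larger forces. In this way linearity is propagated up
to the force $1$, where \eqref{eq:exact} determines the slope. Define
\[
K=1+\min\{i\in\mathbb N:i\ge4/\theta\},\qquad B=2K^2,\qquad
\delta=\frac\theta{8B},
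\]
and let $J$ be the least integer with $J\delta\ge1$.

\begin{lemma}\label{lem:rigid}
There is $c>0$, depending only on $\theta$, with the following property.
Suppose that $JK\le y_0\le1/h-JK-1$, and that a scheme satisfies
$|p_{y_0}(d)-d|\ge\beta_0>0$ for some $d\in[-1,1]$. Then it has a trap with
$m\le B+1$, $\ell\le K$, $\alpha\ge\theta/(4K)$, and drag at least $c\beta_0$.
\end{lemma}
\begin{proof}
In this proof, $c$ and $C$ denote positive constants that depend only on
$\theta$ and may change from line to line. Let $\bar\gamma$ be the supremum of
the drags of all traps with the stated parameters. It suffices to show that
$\beta_0\le C\bar\gamma$. Since $\beta_0\le1$, we may assume that $\bar\gamma$
is below any given positive constant depending only on $\theta$. In
particular, we assume $\bar\gamma\le\theta/8$.

\textbf{Step 1: small forces.} Fix any edge $y$. The numbers
\[
\lambda_y:=-\tfrac2\theta\,p_y(-\theta/2),\qquad
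\lambda_y':=\tfrac2\theta\,p_y(\theta/2)
\]
are positive, since otherwise a two-point trap would have drag $\theta/2$.
Apply \eqref{eq:two} with $0<a\le b=\theta/2$. From
$p_+b\le p_-b+\frac b4(p_++p_-)$ we obtain $p_+\le2p_-$, and then
\[
|p_y(a)-\lambda_ya|=\frac{|p_+b-p_-a|}b
\le\frac{3p_-\bar\gamma}b=3\lambda_y\bar\gamma.
\]
The case $a=\theta/2$ gives $\lambda_y'\le2\lambda_y$ and
$|\lambda_y'-\lambda_y|\theta/2\le3\lambda_y\bar\gamma$. Exchanging the roles
of the two sites gives $|p_y(-b)+\lambda_y'b|\le3\lambda_y'\bar\gamma$ for
$0<b\le\theta/2$. Thus the deviation from linearity,
\[
\nu_y(d):=p_y(d)/\lambda_y-d,
\]
satisfies $|\nu_y(d)|\le9\bar\gamma$ for $|d|\le\theta/2$.

For $0\le j\le J$, put $D_j=\min\{1,\theta/2+j\delta\}$ and
\[
\eta_j=\sup\{|\nu_y(d)|:\ |y-y_0|\le(J-j)K,\ |d|\le D_j\}.
\]
We have shown that $\eta_0\le9\bar\gamma$. In Steps 2--4 we prove that
\begin{equation}\label{eq:induct}
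\eta_{j+1}\le C(\eta_j+\bar\gamma)\qquad
\text{whenever }\eta_j+\bar\gamma\le c.
\end{equation}

\textbf{Step 2: a trap with one exceptional force.} Assume
$\eta_j\le\delta/4$. Take an edge within distance $(J-j-1)K$ of $y_0$, and a
force $d^\circ$ with $D_j<|d^\circ|\le D_{j+1}$. We treat $d^\circ>0$. The
other case is its mirror image, since $\eta_j$ controls forces of both signs.

Relabel the sites so that the chosen edge is edge $0$, and write
$\nu^\circ=\nu_0(d^\circ)$. The edges $0,\dots,K-1$ are all covered by
$\eta_j$. Choose one of them with the largest $\lambda_y$, and call this value
$\Lambda$. Place $B$ auxiliary coordinates on that edge, and let
$\xi_i\in\{0,1\}$ record their positions relative to its lower end. One
further coordinate $y$ ranges over $\{0,\dots,K\}$. Define
\[
\sigma=\frac{d^\circ}{K-\frac14},\qquad
T(\bxi)=\frac34+\frac{K-1}B\sum_{i=1}^B\xi_i,
\]
\[
\phi(\bxi,y)=\frac\sigma2\big(y-T(\bxi)\big)^2
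+\frac\theta4\big\|\bxi-\tfrac12\one\big\|^2 .
\]
Here $\theta/(2K)\le\sigma\le\theta/4$ and $\|\nabla T\|^2\le\frac12$. The
quadratic form of the Hessian is
$\sigma(y-\nabla T^T\bxi)^2+\frac\theta2\|\bxi\|^2$. Its largest eigenvalue is
at most $\frac32\sigma+\frac\theta2\le\theta$. Its smallest eigenvalue is at
least $\sigma/2\ge\theta/(4K)$, because
$y^2+\|\bxi\|^2\le2(y-\nabla T^T\bxi)^2+2\|\bxi\|^2$.

The force on $y$ is $d=\sigma(T(\bxi)-y)$, where $\frac34\le T\le K-\frac14$.
It points inwards at $y=0$ and at $y=K$. At the state $\bw^\circ=(\one,0)$ it
equals $d^\circ$. At every other state,
\[
-d^\circ+\frac\sigma2\le d\le d^\circ-\frac{\sigma(K-1)}B.
\]
Since $\sigma/2\ge\sigma(K-1)/B\ge d^\circ/(2B)\ge2\delta$, these states have
$|d|\le D_j-\delta$.

The force on $\xi_i$ is $\frac\theta2(\frac12-\xi_i)-\frac{K-1}Bd$, and
$(K-1)/B\le\theta/8$. So it points to the other end of the edge, with modulus
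between $\theta/8$ and $3\theta/8\le D_j-\delta$. Together with any stationary
distribution $\pi$ of this finite chain, we have a trap with the required
parameters.

Call every force \emph{regular}, except the force on $y$ at $\bw^\circ$. On
each edge $e$ in use, $\lambda_e(D_j-\eta_j)\le p_e(D_j)\le1$. A regular force
$d'$ across $e$ therefore satisfies
\begin{equation}\label{eq:regular}
\begin{aligned}
|p_e(d')|&\le\lambda_e(D_j-\delta+\eta_j)\le\min\{\lambda_e,\,1-\delta/2\},\\
|p_e(d')|&\ge\lambda_e\delta/2\qquad\text{if }|d'|\ge\delta.
\end{aligned}
\end{equation}
The exceptional force moves $y$ with probability at most
$\lambda_0(1+|\nu^\circ|)$.

\textbf{Step 3: the mass of the exceptional state.} Put
$\tilde\pi(\bw^\circ)=(1+|\nu^\circ|)\pi(\bw^\circ)$, and let $\tilde\pi=\pi$
elsewhere. We show that $\tilde\pi(\bw^\circ)\ge c$.

The stationary flow out of any state $\bw'$ is at most
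$(B+1)\Lambda\tilde\pi(\bw')$. Suppose that $\bw\ne\bw^\circ$ differs from
$\bw'$ in just one auxiliary coordinate. By \eqref{eq:regular} and
independence, the flow from $\bw$ to $\bw'$ is at least
$\Lambda(\delta/2)^{B+1}\tilde\pi(\bw)$. Inflow equals outflow, so
$\tilde\pi(\bw')\ge c\,\tilde\pi(\bw)$. Write
$\Pi_y=\sum_{\bxi}\tilde\pi(\bxi,y)$. Changing the auxiliary coordinates one at
a time, we obtain
\[
\tilde\pi(\bw^\circ)\ge c\,\Pi_0,\qquad
\pi(\mathbf0,y)\ge c\,\Pi_y\quad(1\le y\le K).
\]

Next, the flows of the last coordinate in the two directions across edge $y$
are equal. The upward flow is at most $\lambda_y\Pi_y$. At $(\mathbf0,y+1)$
the force is at most $-\sigma/4\le-\delta$, so the downward flow is at least
$\lambda_y\frac\delta2\pi(\mathbf0,y+1)$. Hence $\Pi_y\ge c\,\Pi_{y+1}$. Since
$\sum_y\Pi_y\ge1$, we conclude that $\Pi_0\ge c$, and so
$\tilde\pi(\bw^\circ)\ge c$.

\textbf{Step 4: the drag controls the exceptional force.} Let
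$W(y)=\sum_{e=0}^{y-1}1/\lambda_e$. If the force $d$ on $y$ points across edge
$e$, the mean increment of $W$ is $p_e(d)/\lambda_e=d+\nu_e(d)$. If $d=0$, the
increment is zero. Under $\pi$ the mean increment vanishes, while
$|\E_\pi[d]|\le\bar\gamma$. The regular forces contribute at most $\eta_j$ to
the mean of $\nu_e(d)$. Therefore
$\pi(\bw^\circ)|\nu^\circ|\le\bar\gamma+\eta_j$, and Step 3 gives
\[
\frac{|\nu^\circ|}{1+|\nu^\circ|}\le C(\bar\gamma+\eta_j).
\]
If the right-hand side is at most $\frac12$, then
$|\nu^\circ|\le2C(\bar\gamma+\eta_j)$. This proves \eqref{eq:induct}.

\textbf{Step 5: the slope.} The number $J$ depends only on $\theta$. For small
enough $\bar\gamma$, we can thus apply \eqref{eq:induct} $J$ times to get
$\eta_J\le C\bar\gamma\le\frac12$. We have $D_J=1$, and \eqref{eq:exact} gives
$\nu_{y_0}(1)=1/\lambda_{y_0}-1$. It follows that $\lambda_{y_0}\le2$ and, for
all $|d|\le1$,
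\[
|p_{y_0}(d)-d|=\lambda_{y_0}\,|\nu_{y_0}(d)-d\,\nu_{y_0}(1)|
\le4\eta_J\le C\bar\gamma.\qedhere
\]
\end{proof}

Combining the two stages gives a result for general schemes, whose
probabilities may depend on all the digits of $x$ and $z$.

\begin{theorem}\label{thm:stag}
For each $\theta\in(0,1]$ there are $c,C,u_0>0$ with the following property.
Let $u\le u_0$, and let a scheme satisfy $|P(x,z)-q(z)|\ge\beta_0>0$ for one
pair with $x\in\F\cap[\frac54,\frac74]$ and $0<|z-x|<h$.

(i) We have $\Err_k\ge c\beta_0u$ for all $k$.

(ii) For all $\kappa\ge C$ and $N,k\ge1$, there are $n\in[N,CN]$, an
$L/\kappa$-strongly convex $f$ satisfying Assumption~\ref{ass}, and
$\bx^{(0)}\in\F^n$ such that, with probability at least
$1-Ck\,e^{-c\beta_0^2n}$,
\[
\|\bx^{(j)}-\bx^*\|\ge c\,\beta_0\kappa u\,\|\bx^{(j)}\|,\qquad j=0,\dots,k.
\]
\end{theorem}
\begin{proof}
For small $u_0$, the edge containing $z$ satisfies the hypothesis of
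Lemma~\ref{lem:rigid}. The resulting trap has
$c\beta_0\le\gamma\le\sqrt{B+1}$. After decreasing $u_0$, we also have
$u\gamma\le\theta/(4K)\le\alpha$. Both claims now follow from
Proposition~\ref{prop:transfer} and $\|\bx^{(j)}\|\le2\sqrt{mN}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Proposition~\ref{prop:upper}(i). Theorem~\ref{thm:speed}
gives $\Err_k\ge10^{-4}/k$. The function $\frac L2(x-1-u)^2$, whose minimizer
is at distance $u$ from $\F$, gives $\Err_k\ge u^2/3$ with $x^{(0)}=1$.

It remains to show that $\Err_k\ge c\beta u$ when $\beta>0$. If $u>u_0$, this
follows from $\beta u\le u^2/u_0$. Otherwise, choose a relative position, two
signs, and a last bit for which $|P-q|\ge\beta/2$. These data are realized by a
pair with $|x|\in[\frac54,\frac74]$ and $0<|z-x|<h$. If $x>0$, we apply
Theorem~\ref{thm:stag}(i). If $x<0$, we apply it to the reflected scheme
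$1-P(-x,-z)$, which has the same $\Err_k$.
\end{proof}

Theorem~\ref{thm:stag}(ii) matches the term $\beta\kappa u$ in
Proposition~\ref{prop:upper}(ii). Thus SR reaches a relative forward error
$O(\sqrt\kappa\,u)$ when $\kappa u^2$ is small. Every other fixed mode can be
held at order $\kappa u$ for a time exponential in the dimension.

\section{Case studies}\label{sec:cases}
The constant in Lemma~\ref{lem:rigid} is extremely small, since it has to
cover every scheme. For the schemes below, two sites per coordinate suffice
and the constants are explicit. All statements in this section are proved; no
simulations are used.

\subsection{Quadratic optimization}
The objective in Proposition~\ref{prop:transfer} is not quadratic. For
$\ssre$, stagnation already occurs for a linear system with two distinct
eigenvalues. Let $f(\bx)=\frac12(\bx-\bx^*)^TA(\bx-\bx^*)$, where
\[
A=L\Big(I-\frac{\one\one^T}n\Big)+\frac L\kappa\,\frac{\one\one^T}n,\qquad
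\bx^*=(1+u+2uD)\one,\qquad
D=\frac\kappa{25}\min\Big\{1,\frac\varepsilon\theta\Big\}.
\]

\begin{proposition}\label{prop:quad}
Let $0<\varepsilon\le0.4$, $\kappa\ge5$, and $n$ be even. Let half the entries
of $\bx^{(0)}$ equal $1$ and the others $1+2u$. With probability at least
$1-2k\,e^{-\varepsilon n/300}$, the first $k$ iterates of GD with $\ssre$ all
lie in $\{1,1+2u\}^n$.
\end{proposition}
\begin{proof}
In grid coordinates, let $X=\frac1n\sum_iw_i-\frac12$, so that $X_0=0$.
Suppose that $\bw\in\{0,1\}^n$ and $|X|\le\frac1{20}$. Put
$g=\theta(D-X)/\kappa$. The forces at the sites $0$ and $1$ are $a$ and $-b$,
where
\[
a=\theta(\tfrac12+X)+g,\qquad b=\theta(\tfrac12-X)-g.
\]
Since $|g|\le\theta/25+\theta/100=\theta/20$, we have
$a,b\in[0.4\,\theta,0.6\,\theta]$. The next state is therefore in $\{0,1\}^n$,
and the crossing probabilities are $a+\varepsilon$ and $b+\varepsilon$ without
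clipping. The conditional mean of the next value of $X$ is
\[
X+(\tfrac12-X)(a+\varepsilon)-(\tfrac12+X)(b+\varepsilon)
=\rho X+\tfrac1{25}\min\{\theta,\varepsilon\},
\]
where $\rho=1-2\varepsilon-\theta/\kappa\in[0,1-2\varepsilon]$.

Let $j_*$ be the first time at which $|X_j|>\frac1{20}$. For $j\le j_*$, let
$\zeta_j$ be $X_j$ minus its conditional mean, and let $\zeta_j=0$ afterwards.
Put $Z_j=\sum_{i=1}^j\rho^{j-i}\zeta_i$. Then $|X_j|\le\frac1{50}+|Z_j|$ for
$j\le j_*$. Applying \eqref{eq:hoeff} conditionally at each step, and using
$1-\rho^2\ge2\varepsilon$, we get
$\E[e^{\tau Z_j}]\le e^{\tau^2/(16n\varepsilon)}$. Hence
$\Pr(|Z_j|>0.03)\le2e^{-0.0036\,n\varepsilon}$. The event $j_*\le k$ requires
$|Z_j|>0.03$ for some $j\le k$, and a union bound completes the proof.
\end{proof}

For example, take \textsf{bfloat16} ($u=2^{-8}$), $t=1/L$, and
$\varepsilon=0.4$, as in the second quadratic experiment of~\cite{xia}. Let
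$\kappa=8000$ and $n=10^5$. Every entry of the solution is $2+2^{-8}$. With
probability above $1-10^{-7}$, every entry of the first $10^{50}$ iterates is
$1$ or $1+2^{-7}$. The coordinates keep moving, but the descent biases at the
two sites point towards each other and hold the average in place. With SR,
the expected iterate on a quadratic equals the exact GD iterate and converges
to $\bx^*$.

\subsection{Small stepsizes and few random bits}

\begin{corollary}\label{cor:explicit}
Let $\theta\in(0,1]$, $s\ge3$, and $k\ge1$.

(i) If \eqref{eq:gd} uses $\sre$ or $\ssre$, then
$\Err_k\ge\varepsilon u/(41(\theta+2\varepsilon))$.

(ii) If all probabilities of a scheme are multiples of $2^{-r}$, where
$r\ge0$, then $\Err_k\ge2^{-r}u/328$.
\end{corollary}
\begin{proof}
For a two-point trap, $u\gamma\le\theta/8\le\alpha$, so \eqref{eq:dragbound}
applies with $m=1$.

\textbf{Part (i).} Let $b=\theta-a$ and $a\downarrow0$. For both schemes,
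$p_+\to\varepsilon$ and $p_-\le\theta+\varepsilon$. By \eqref{eq:two}, the
lower limit of the drag is at least $\varepsilon\theta/(\theta+2\varepsilon)$.

\textbf{Part (ii).} Take $a=2^{-r}\theta/4$ and $b=\theta/2$. If $p_+=0$, there
is a trap with drag $a$. Otherwise $p_+\ge2^{-r}$, and \eqref{eq:two} gives
$\gamma\ge(2^{-r}b-a)/2=2^{-r}\theta/8$.
\end{proof}

By part (i), a smaller stepsize does not remove the stagnation. For
$\varepsilon\le\theta$, the attainable accuracy of both schemes is
$\Theta(\varepsilon u/\theta+u^2)$ with absolute constants, in view of
Proposition~\ref{prop:upper}(i).

The survey~\cite{survey} asks for the minimum number of random bits that
applications of SR require. Part (ii) gives the worst-case answer for
\eqref{eq:gd}, because truncating $q(z)$ to $r$ bits yields a mode with
$\beta\le2^{-r}$. For fixed $\theta$ and $1/u\le k\le1/u^2$, retaining the error
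$O(1/k)$ takes $\log_2(ku)\pm O(1)$ random bits per rounding. The full accuracy
$O(u^2)$ takes $s\pm O(1)$ bits. Removing the bias on average over $q(z)$, as
in~\cite{fewbits}, does not change these orders.

\section{Conclusion}\label{sec:concl}
On smooth convex problems, the worst-case error of GD depends on the rounding
mode, up to constants, only through its largest bias. No bias improves the rate
$1/k$, and a bias $\beta$ adds an error of order $\beta u$, even when it points
in a descent direction. Unbiased stochastic rounding is the only mode that
reaches the accuracy permitted by the format. A bias may still help on
particular problems, but a guarantee of full accuracy with a fixed mode
requires $\beta=O(u)$.

Two questions are left open. We do not know whether Theorems~\ref{thm:speed}
and~\ref{thm:stag} remain true when only quadratic objectives are allowed.
Also, Theorem~\ref{thm:speed} covers rules with memory or with randomness shared
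between coordinates, whereas Theorem~\ref{thm:stag} does not. It would be useful
to characterize which of those rules avoid stagnation.

\begin{thebibliography}{99}\small
\bibitem{silver} Altschuler, J.M., Parrilo, P.A.: Acceleration by stepsize
hedging II: Silver stepsize schedule for smooth convex optimization.
arXiv:2309.16530 (2023)
\bibitem{beck} Beck, A.: First-Order Methods in Optimization. SIAM (2017)
\bibitem{fk} Braun, O.M., Kivshar, Y.S.: The Frenkel--Kontorova Model.
Springer (2004)
\bibitem{chm} Connolly, M.P., Higham, N.J., Mary, T.: Stochastic rounding and
its probabilistic backward error analysis. SIAM J. Sci. Comput.
\textbf{43}(1), A566--A585 (2021)
\bibitem{drori} Drori, Y., Teboulle, M.: Performance of first-order methods for
smooth convex minimization: a novel approach. Math. Program. \textbf{145},
451--482 (2014)
\bibitem{limited} El Arar, E.-M., Fasi, M., Filip, S.-I., Mikaitis, M.:
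Probabilistic error analysis of limited-precision stochastic rounding. SIAM J.
Sci. Comput. \textbf{47}(5), B1227--B1249 (2025)
\bibitem{survey} El Arar, E.-M., Fasi, M., Filip, S.-I., Mikaitis, M.: What is
new in stochastic rounding: a survey on theory, hardware, and applications.
arXiv:2603.06060 (2026)
\bibitem{fewbits} Fitzgibbon, A., Felix, S.: On stochastic rounding with few
random bits. In: Proc. 32nd Symp. Comput. Arith., pp. 133--140 (2025)
\bibitem{gupta} Gupta, S., Agrawal, A., Gopalakrishnan, K., Narayanan, P.: Deep
learning with limited numerical precision. In: Proc. 32nd Int. Conf. Mach.
Learn., pp. 1737--1746 (2015)
\bibitem{guzman} Guzm\'an, C., Nemirovski, A.: On lower complexity bounds for
large-scale smooth convex optimization. J. Complexity \textbf{31}(1), 1--14
(2015)
\bibitem{hoeffding} Hoeffding, W.: Probability inequalities for sums of bounded
random variables. J. Amer. Statist. Assoc. \textbf{58}, 13--30 (1963)
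\bibitem{sharp} Jeong, Y., Hong, Y.: Silver rate is sharp for gradient descent.
arXiv:2611.30100 (2026)
\bibitem{karimireddy} Karimireddy, S.P., Rebjock, Q., Stich, S.U., Jaggi, M.:
Error feedback fixes SignSGD and other gradient compression schemes. In: Proc.
36th Int. Conf. Mach. Learn. (2019)
\bibitem{kimpark} Kim, N., Park, S.: On gradient descent with stochastic
rounding on fixed-point grids for quadratic objectives. arXiv:2612.06845 (2026)
\bibitem{li} Li, H., et al.: Training quantized nets: A deeper understanding.
In: Adv. Neural Inf. Process. Syst., vol. 30 (2017)
\bibitem{lidesa} Li, Z., De Sa, C.: Dimension-free bounds for low-precision
training. In: Adv. Neural Inf. Process. Syst., vol. 32 (2019)
\bibitem{nesterov} Nesterov, Y.: Introductory Lectures on Convex Optimization:
A Basic Course. Springer (2003)
\bibitem{wu} Wu, Z., Xiao, Q., Gokmen, T., Chen, T.: Optimization under
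persistent state-dependent bias: Gradient-based method and complexity analysis.
arXiv:2607.26032 (2026)
\bibitem{xiapl} Xia, L., Massei, S., Hochstenbach, M.E.: On the convergence of
the gradient descent method with stochastic fixed-point rounding errors under
the Polyak--\L ojasiewicz inequality. Comput. Optim. Appl. \textbf{90}(3),
753--799 (2025)
\bibitem{xia} Xia, L., Massei, S., Hochstenbach, M.E., Koren, B.: On the
influence of stochastic roundoff errors and their bias on the convergence of the
gradient descent method with low-precision floating-point computation.
arXiv:2202.12276 (2022)
\end{thebibliography}
\end{document}
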